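# How the Memory Size of a Time Series Depends on the $L_p$ Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The memory size of a stationary process is the number of past values that an optimal one-step predictor must use. Under the $L_p$ losses it is a function $d^*(p)$ of the exponent, and we determine which functions arise. For processes with finite moments of all orders they are exactly the lower semicontinuous functions on $[1,\infty)$. Each is attained by a 1-dependent process, which can be taken bounded if the range of exponents is bounded. For processes with finitely many values they are exactly the functions that equal their supremum outside a finite set. The size of this set is bounded in terms of the alphabet size, and the supremum is the Markov order unless conditional symmetry intervenes. The proofs rest on two results about the minimizer of $\mathbb E|X-c|^p$. As a function of $p$, it can be any smooth curve with nonvanishing derivative. Among finitely supported asymmetric laws, finitely many of its values determine the law.

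**Keywords:** time series prediction, memory size, model selection, mixing processes, Fréchet $p$-means

## 1. Introduction

A forecaster has to decide how much of the past to use. Modha and Masry (1998) let the data make this decision under the quadratic loss, and Meir (2000) did so for general $L_p$ losses by structural risk minimization. In Meir's formulation, memory is finite if some finite number of past values already gives the least possible prediction error, and his rates of convergence are derived under this condition.

The definition contains the exponent $p$. Each process therefore has a whole family of memory sizes $d^*(p)$, and we ask how its members are related. If two lags suffice for every $p$ between 1 and 2, must they suffice for $p=3$? If finitely many lags suffice for many exponents, must the process be Markov? Does rapid mixing impose any restriction? To our knowledge the function $d^*(\cdot)$ has not been studied.

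Two facts are familiar. When the conditional law of the next value is symmetric, its point of symmetry is optimal for all symmetric convex losses at once (see Granger, 1969). For a single strictly consistent loss, extra information is useless exactly when it leaves the optimal forecast unchanged, and this can happen even though the conditional law changes (Holzmann & Eulert, 2014, Corollary 2 and Example 1). A finite list of exponents imposes only finitely many linear constraints on a conditional law, so disagreement between particular exponents is to be expected. An interval of exponents imposes a continuum of constraints with an analytic dependence on $p$, and one might expect these to be rigid.

We show that the answer depends on the state space. For real-valued processes, nothing constrains $d^*(\cdot)$ except lower semicontinuity. There is, for example, a 1-dependent process whose past is useless for every $p$ outside $(2.9,3.1)$ and whose memory is infinite for every $p$ inside. For processes with $K$ values the expected rigidity does hold. The memory size is the same for all exponents, apart from a number of exceptions bounded in terms of $K$. In both cases we obtain a complete classification.

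Both results come from the inverse problem for the curve $p\mapsto\arg\min_c\mathbb E|X-c|^p$. The closest work is that of Kovchegov (2022) and Kovchegov et al. (2022), who start from a law and study the regularity, limits and monotonicity of its curve. We ask which curves occur, and when the curve determines the law. Quantitative bounds on the cost of a short window, for a fixed loss on predictive distributions, are a different matter, treated by Sharan et al. (2018) and Han et al. (2024).

Section 2 fixes the definitions. Section 3 treats the inverse problem for densities, and Section 4 treats it for finitely supported laws. Section 5 turns families of laws into 1-dependent processes. The classification theorems follow in Section 6, and Section 7 lists what remains open. Two analytic lemmas are proved in the appendix.

## 2. Memory size under the $L_p$ loss

Throughout, $p\ge1$ and $q=p-1$. Smooth means $C^\infty$, and open subsets of $[1,\infty)$ are relatively open.

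*Definition 1.* For a law $\mu$ with finite moments of all orders, let
$$\Lambda_p(\mu)=\min_y\int|x-y|^p\,d\mu(x).$$
A minimizer is an *$L_p$ centre* of $\mu$. For $p>1$ it is unique and is denoted by $c_p(\mu)$.

For a signed measure $\mu$ put
$$k_q(t)=\operatorname{sgn}(t)|t|^q,\qquad F_\mu(y,q)=\int k_q(x-y)\,d\mu(x).$$
If $\mu$ is a law, and either $p>1$ or $y$ is not an atom of $\mu$, then by convexity
$$y\text{ is an }L_p\text{ centre of }\mu\iff F_\mu(y,q)=0.\tag{1}$$

**Assumption 2.1.** *The process $\{X_t\}_{t\in\mathbb Z}$ is real-valued and stationary, and $X_0$ has finite moments of all orders.*

For $0\le d\le\infty$, let $\mu_d$ be the conditional law of $X_0$ given $X_{-d}^{-1}=(X_{-d},\dots,X_{-1})$. The least loss attainable with $d$ lags is
$$L_d^*(p)=\inf_f\mathbb E\,|X_0-f(X_{-d}^{-1})|^p=\mathbb E\,\Lambda_p(\mu_d),$$
and it is attained by the smallest centre of $\mu_d$.

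*Definition 2.* The *memory size* is
$$d^*(p)=\min\{0\le d\le\infty: L_d^*(p)=L_\infty^*(p)\}.$$
For $j\ge1$, the set of exponents at which *lag $j$ is useful* is
$$O_j=\{p\ge1: L_j^*(p)<L_{j-1}^*(p)\}.$$

**Lemma 2.1.** *Let Assumption 2.1 hold.*

*(a) Each $L_d^*$, $0\le d\le\infty$, is continuous in $p$. Each $O_j$ is open, and $d^*(p)=\sup\{j:p\in O_j\}$, with $\sup\emptyset=0$. In particular, $d^*$ is lower semicontinuous.*

*(b) For $p>1$ and $d<D\le\infty$, we have $L_d^*(p)=L_D^*(p)$ if and only if $c_p(\mu_d)=c_p(\mu_D)$ almost surely.*

**Proof:** For $p\le P$, every centre of $\mu$ has modulus at most $2(\int|x|^Pd\mu)^{1/P}$. Thus $\Lambda_p(\mu)$ is the minimum of a jointly continuous function over a fixed compact set, and is continuous in $p$. Since $\Lambda_p(\mu)\le1+\int|x|^Pd\mu$, dominated convergence gives the continuity of $L_d^*$.

The conditional expectations of the optimal infinite-memory predictor given $X_{-d}^{-1}$ converge to it in $L_p$. Hence $L_d^*(p)\downarrow L_\infty^*(p)$, and (a) follows.

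Part (b), an instance of Holzmann and Eulert (2014, Corollary 2), follows from uniqueness of the centre and the identity
$$L_d^*(p)-L_D^*(p)=\mathbb E\Big[\int|x-c_p(\mu_d)|^p\,d\mu_D(x)-\Lambda_p(\mu_D)\Big].\qquad\square$$

## 3. Prescribing the centres of a density

Fix a smooth function $m$ on $[0,\infty)$ with $m(0)=0$ and $m'>0$, and define
$$T\sigma(q)=\int k_q(x-m(q))\,\sigma(x)\,dx=\int k_q(t)\,\sigma(m(q)+t)\,dt.\tag{2}$$
By (1), a density $\nu$ has centre $m(q)$ exactly when $T\nu(q)=0$. We shall solve $T\nu=g$ with $\nu\ge0$ for an arbitrary smooth $g$.

The interval $I=[-2,-1]$ is reserved for later use. Let $\mathcal D$ be the space of real smooth functions with compact support disjoint from $I$. The second form in (2) shows that $T$ maps smooth compactly supported functions to smooth functions. Write $\|\sigma\|_{(a)}=\int(1+|x|)^a|\sigma(x)|\,dx$.

For an integer $Q\ge1$, set $r=Q+4$. Let $\mathcal P_Q$ be the cone of nonnegative members of $\mathcal D$ supported in $\{|x|>m(Q)+3\}$. The first lemma says that positive mass far from the curve solves the equation approximately. The second removes the remaining error. Both are proved in the appendix.

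**Lemma 3.1.** *The set $T\mathcal P_Q$ is dense in $C^r[0,Q]$. If $g\in C^r[0,Q]$ vanishes on $[0,n]$, where $1\le n<Q$, then for every $\epsilon>0$ it lies in the closure of*
$$\{T\psi:\psi\in\mathcal P_Q,\ \|\psi\|_{(n-1)}\le\epsilon\}.$$

**Lemma 3.2.** *There are a compact set $\Delta_Q\subset\mathbb R\setminus I$ and a constant $C_Q$ such that every smooth $g$ on $[0,Q]$ equals $T\sigma$ on $[0,Q]$ for some $\sigma\in\mathcal D$ with*
$$\operatorname{supp}\sigma\subset\Delta_Q,\qquad \sup|\sigma|\le C_Q\|g\|_{C^r[0,Q]}.$$

We now obtain positive solutions and let $Q\to\infty$. The scheme of successive corrections is familiar from moment problems (compare Durán, 1989).

**Lemma 3.3.** *(a) For every smooth $g$ on $[0,Q]$ and every compact $\Delta\subset\mathbb R\setminus I$, there is a nonnegative $\nu\in\mathcal D$ with $\nu\ge1$ on $\Delta$ and $T\nu=g$ on $[0,Q]$.*

*(b) For every smooth $g$ on $[0,\infty)$, there is a function $\nu\ge0$ with finite moments of all orders such that $\nu=0$ on $I$, $\nu\ge1$ near $0$, and $T\nu=g$ on $[0,\infty)$.*

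**Proof:** (a) Take a nonnegative $\phi\in\mathcal D$ with $\phi\ge2$ on $\Delta\cup\Delta_Q$. By Lemma 3.1, choose $\psi\in\mathcal P_Q$ with $\|g-T\phi-T\psi\|_{C^r}\le1/C_Q$. By Lemma 3.2 this residual equals $T\sigma$, where $|\sigma|\le1$ and $\operatorname{supp}\sigma\subset\Delta_Q$. Put $\nu=\phi+\psi+\sigma$.

(b) Obtain $\nu_1$ from (a) with $Q=1$ and $\Delta=[-\frac12,\frac12]$. Suppose nonnegative $\nu_1,\dots,\nu_n\in\mathcal D$ have been chosen so that $g_n=g-T(\nu_1+\dots+\nu_n)$ vanishes on $[0,n]$, and set $Q=n+1$.

By (a), there is a nonnegative $\kappa\in\mathcal D$ with $\kappa\ge1$ on $\Delta_Q$ and $T\kappa=0$ on $[0,Q]$. Choose $\delta>0$ with $2\delta\|\kappa\|_{(n-1)}\le2^{-n}$. Lemma 3.1 gives $\psi\in\mathcal P_Q$ with
$$\|\psi\|_{(n-1)}\le2^{-n},\qquad\|g_n-T\psi\|_{C^r}\le\delta/C_Q.$$
Lemma 3.2 then gives $\sigma$ with $T\sigma=g_n-T\psi$ on $[0,Q]$ and $|\sigma|\le\delta\kappa$. The function $\nu_{n+1}=\psi+\sigma+\delta\kappa$ is nonnegative, solves $T\nu_{n+1}=g_n$ on $[0,n+1]$, and satisfies $\|\nu_{n+1}\|_{(n-1)}\le2^{1-n}$.

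The series $\nu=\sum_n\nu_n$ converges in every norm $\|\cdot\|_{(a)}$. We may therefore apply $T$ term by term, which gives $T\nu=g$. $\square$

**Theorem 3.1.** *Let $c:[1,\infty)\to\mathbb R$ be smooth, with $c'$ nowhere zero. There is a probability density with finite moments of all orders whose unique $L_p$ centre is $c(p)$ for every $p\ge1$, and there is always more than one. For each $P<\infty$, some smooth compactly supported density has these centres for $1\le p\le P$.*

**Proof:** After a translation and possibly a reflection, take $m(q)=c(q+1)$. Apply Lemma 3.3 with $g=0$ and normalize. In part (a), let $\Delta$ be a neighbourhood of $0$. Positivity near $0$ makes the median unique. For a second density, take a smooth density $\omega$ supported in $I$, solve $T\nu=-T\omega$, and normalize $\omega+\nu$. Unlike the first, it gives positive mass to $I$. $\square$

## 4. Centres of finitely supported laws

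For finitely supported laws the situation is reversed. Write $\mu\sim\nu$ if $\mu=\nu$ or if both laws are symmetric about the same point. Clearly $\mu\sim\nu$ implies that $c_p(\mu)=c_p(\nu)$ for all $p>1$. To prove a converse we need two known results.

**Lemma 4.1** (*Wilkie, 1996; van den Dries, 1998, Chapter 3*). *Let $A\subset\mathbb R^k\times\mathbb R$ be first-order definable in the ordered real field with the exponential function. There is an integer $n$ such that every fibre $\{p:(z,p)\in A\}$ is a union of at most $n$ points and open intervals.*

**Lemma 4.2** (*Ax, 1971, Theorem 3*). *Let $f_1,\dots,f_n$ be germs of holomorphic functions of one variable, no nontrivial rational linear combination of which is constant. Then $\mathbb C(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.*

**Theorem 4.1.** *For every $K$ there is an integer $n(K)$ with the following property. If two laws $\mu,\nu$ on the same set of $K$ real numbers satisfy $c_p(\mu)=c_p(\nu)$ for more than $n(K)$ exponents $p>1$, then $\mu\sim\nu$.*

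**Proof:** Let the points be $x_1,\dots,x_K$. By (1), the exponents in question are those with $q>0$ for which some $y$ solves
$$F_\mu(y,q)=F_\nu(y,q)=0.\tag{3}$$
This condition is definable, with the points and weights as parameters. Let $n(K)$ be the integer given by Lemma 4.1. Then (3) holds on an open interval of values of $q$, with $y=y(q)=c_{q+1}(\mu)$. This function is continuous, by uniqueness of the minimizer.

Suppose first that $y$ is constant on the interval. The functions $q\mapsto t^q$, $t>0$, are linearly independent there. So (3) forces each law to give equal masses to $y+t$ and $y-t$ for every $t$, and $\mu\sim\nu$.

Otherwise, pass to a subinterval on which $y$ is nonconstant and avoids every $x_i$. There $F_\mu$ is analytic and $\partial_yF_\mu<0$, so $y(q)$ is analytic. At an interior point consider the germs
$$\ell_i=\log|x_i-y(q)|,\qquad e_i=\exp(q\ell_i),\qquad i=1,\dots,K.$$
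We claim that
$$\operatorname{trdeg}\mathbb C(e_1,\dots,e_K)\ge K-1.\tag{4}$$

If $\sum a_i\ell_i$ is constant, differentiation gives $\sum a_i/(y-x_i)=0$. As $y$ is nonconstant, every $a_i$ is zero. Since $e^{\ell_i}=\pm(x_i-y)$, Lemma 4.2 gives $\operatorname{trdeg}\mathbb C(y,\ell_1,\dots,\ell_K)=K+1$. In particular, the $\ell_i$ are algebraically independent.

Let $\rho$ be the dimension of the rational vector space
$$\mathcal R=\Big\{(a,b)\in\mathbb Q^{2K}:\ \sum a_i\ell_i+q\sum b_i\ell_i\ \text{is constant}\Big\}.$$
A nonzero element has $b\ne0$. It yields $q=A/B$, where $B=\sum b_i\ell_i$ and $A=\text{const}-\sum a_i\ell_i$. The polynomial $B$ is irreducible, and it does not divide $A$ because $q$ is nonconstant. A second nonzero element gives the polynomial identity $AB'=A'B$. Hence $B'=tB$ for a rational $t$, and then $A'=tA$. Thus $\rho\le1$, and $\rho=1$ implies $q\in\mathbb C(\ell_1,\dots,\ell_K)$. In either case,
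$$\operatorname{trdeg}\mathbb C(q,y,\ell_1,\dots,\ell_K)\le K+2-\rho.$$
Among the $2K$ germs $\ell_i$ and $q\ell_i$, there are $2K-\rho$ that satisfy the hypothesis of Lemma 4.2. Therefore
$$\operatorname{trdeg}\mathbb C(q,y,\ell_1,\dots,\ell_K,e_1,\dots,e_K)\ge2K-\rho+1.$$
Subtracting proves (4).

With the constant signs $s_i=\operatorname{sgn}(x_i-y)$, equation (3) reads
$$\sum_i\mu(\{x_i\})s_ie_i=\sum_i\nu(\{x_i\})s_ie_i=0.$$
Distinct probability vectors are linearly independent. If $\mu\ne\nu$, these two relations would make the degree in (4) at most $K-2$. Hence $\mu=\nu$. $\square$

## 5. A family of 1-dependent processes

A stationary process is *1-dependent* if $X_{-\infty}^{-1}$ and $X_1^\infty$ are independent. Its coefficients of absolute regularity satisfy $\beta_n=0$ for $n\ge2$, so it mixes faster than any algebraic or exponential rate. The next lemma assigns a separate perturbation of a base law to each lag while preserving 1-dependence. With only the first lag present, it is a standard form of 1-dependent Markov chain (compare Aaronson et al., 1992).

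**Lemma 5.1.** *Let $\lambda$ be a law with finite moments of all orders, and $S$ a Borel set with $\lambda(S)<1$. Let $u,v:\mathbb R\to[-1,1]$ be Borel functions vanishing outside $S$, neither zero $\lambda$-almost everywhere, with*
$$uv=0,\qquad\int u\,d\lambda=\int v\,d\lambda=0.$$
*Let $\sigma_1,\sigma_2,\dots$ be signed measures with $|\sigma_j|\le\lambda$, $|\sigma_j|(S)=0$ and $\sigma_j(\mathbb R)=0$. Then there is a stationary 1-dependent process with*
$$\mu_d=\lambda+\sum_{j\le d}W_{0,j}\,\sigma_j\quad(0\le d\le\infty),\qquad W_{t,j}=u(X_{t-j})\prod_{i=1}^{j-1}v(X_{t-i}).\tag{5}$$
*If $y$ is not an atom of $\lambda$ and $F_\lambda(y,q)=0$, then for every $j$,*
$$p\in O_j\iff F_{\sigma_j}(y,q)\ne0.\tag{6}$$

**Proof:** Take an i.i.d. sequence with law $\lambda$, replace each value outside $S$ by a symbol $*$, and call the result $\{U_t\}$. Set $u(*)=v(*)=0$ and compute $W_{t,j}$ from $U$. Since $uv=0$, at most one $W_{t,j}$ is nonzero for each $t$. Given $U$, choose the $X_t$ independently. Put $X_t=U_t$ if $U_t\in S$, and otherwise draw $X_t$ from
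$$\frac1{\lambda(S^c)}\Big(\lambda|_{S^c}+\sum_jW_{t,j}\sigma_j\Big).$$
The process is stationary, and $W_{t,j}$ is the same whether computed from $U$ or from $X$. Since $U_t$ is a function of $X_t$ and is independent of $X_{-\infty}^{t-1}$, formula (5) holds for $d=\infty$.

On the event $W_{0,j}\ne0$ we have $X_{-j+1}^{-1}=U_{-j+1}^{-1}$. The factor $u(U_{-j})$ is centred and independent of the latter vector. Hence $\mathbb E[W_{0,j}\mid X_{-j+1}^{-1}]=0$, which gives (5) for finite $d$.

To prove 1-dependence, choose versions of $s_j=d\sigma_j/d\lambda$ that vanish on $S$. The conditional density of $X_0^n$ given $X_{-\infty}^{-1}$, relative to $\lambda^{\otimes(n+1)}$, is
$$\prod_{t=0}^n\Big(1+\sum_jW_{t,j}\,s_j(x_t)\Big).$$
For a fixed past, only finitely many terms are not identically zero. Attach the interval $[t-j,t]$ to the term $W_{t,j}s_j(x_t)$. This term is a product of centred functions of one variable, one for each point of the interval. If two intervals with right endpoints $t<t'$ meet, the product of their terms is zero, because one requires $x_t\notin S$ and the other requires $x_t\in S$.

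The expanded density is therefore a sum over families of disjoint intervals. Integrating out $x_0$ removes every family in which an interval contains $0$. Any interval that reaches a negative time contains $0$, so what remains does not involve the past.

Finally, on the event $\prod_{i<j}v(X_{-i})\ne0$ we have $\mu_{j-1}=\lambda$ and $\mu_j=\lambda+W_{0,j}\sigma_j$. Off this event, $\mu_j=\mu_{j-1}$ and $W_{0,j}=0$. Put
$$h(w)=\Lambda_p(\lambda+w\sigma_j),\qquad \bar h(w)=\int|x-y|^p\,d(\lambda+w\sigma_j).$$
The function $\bar h$ is affine, $\bar h(0)=h(0)$, and $\mathbb EW_{0,j}=0$. Thus
$$L_{j-1}^*(p)-L_j^*(p)=h(0)-\mathbb Eh(W_{0,j})=\mathbb E\big[\bar h(W_{0,j})-h(W_{0,j})\big].$$
We have $\bar h(w)\ge h(w)$, and by (1) equality holds exactly when $wF_{\sigma_j}(y,q)=0$. Since $W_{0,j}\ne0$ with positive probability, (6) follows. $\square$

## 6. The possible memory sizes

Our first main result is that the exponents at which each lag is useful can be chosen freely, and independently for different lags.

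**Theorem 6.1.** *Let $V_1,V_2,\dots$ be arbitrary open subsets of $[1,\infty)$.*

*(a) There is a 1-dependent process satisfying Assumption 2.1 for which $O_j=V_j$ for all $j$.*

*(b) For any $P<\infty$ and $B>0$, there is a stationary 1-dependent process with $|X_t|\le B$ and smooth conditional densities for which $O_j\cap[1,P]=V_j\cap[1,P]$ for all $j$.*

**Proof:** Use Section 3 with $m(q)=q$. Choose smooth functions $g_j$ on $[0,\infty)$ with $g_j(q)\ne0$ exactly when $q+1\in V_j$. Let $\omega$ be a smooth density supported in $S=I$. Choose nonzero smooth functions $u,v$, bounded by 1 and centred under $\omega$, with disjoint supports in $\{\omega>0\}$. We construct $\lambda$ and $\sigma_j$ up to a common normalizing factor.

(a) Lemma 3.3(b) gives nonnegative functions $\kappa,\nu_0,\nu_j^\pm$, all vanishing on $I$, with
$$T\kappa=0,\qquad T\nu_0=-T\omega,\qquad T\nu_j^\pm=\pm g_j.$$
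By adding a positive multiple of $\kappa$ to one of $\nu_j^\pm$ if necessary, make their integrals equal. Choose $\epsilon_j>0$ with $\epsilon_j\|\nu_j^++\nu_j^-\|_{(j)}\le2^{-j}$, and set
$$\lambda=\omega+\nu_0+\sum_j\epsilon_j(\nu_j^++\nu_j^-),\qquad\sigma_j=\epsilon_j(\nu_j^+-\nu_j^-).$$
Then $T\lambda=0$ and $T\sigma_j=2\epsilon_jg_j$. After normalization Lemma 5.1 applies, and (6) with $y=q$ gives $O_j=V_j$.

(b) Fix an integer $Q\ge P$. All equations below are on $[0,Q]$. Lemma 3.3(a) gives $\kappa\in\mathcal D$ with $T\kappa=0$ and $\int\kappa=1$. Lemma 3.2 gives $\tau_j$ supported in $\Delta_Q$ with $T\tau_j=g_j$. By Lemma 3.3(a) again, take a nonnegative $\nu_0\in\mathcal D$ with $T\nu_0=-T\omega$ and $\nu_0\ge1$ on $\Delta_Q\cup\operatorname{supp}\kappa$. Set
$$\lambda=\omega+\nu_0,\qquad\sigma_j=\epsilon_j\Big(\tau_j-\kappa\int\tau_j\Big),$$
with $\epsilon_j>0$ so small that $\sup|\sigma_j|\le1$. Lemma 5.1 applies as before, and now $\lambda$ has compact support. Rescaling the process into $[-B,B]$ leaves each $O_j$ unchanged. $\square$

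**Corollary 6.1.** *A function $D:[1,\infty)\to\{0,1,\dots,\infty\}$ is the memory size of a process satisfying Assumption 2.1 if and only if it is lower semicontinuous. The process can be taken 1-dependent. On each interval $[1,P]$ the same characterization holds for bounded processes.*

**Proof:** Use Lemma 2.1(a), and Theorem 6.1 with $V_j=\{D\ge j\}$. $\square$

*Remark 1.* The memory size can, for instance, be the denominator of $p$ when $p$ is rational and infinite otherwise. When $V_j$ is empty we may take $\sigma_j=0$. Thus there is also a bounded first-order Markov chain whose past is useless, among $1\le p\le100$, exactly on a prescribed Cantor set.

The second main result treats processes with finitely many values. It requires no mixing assumption.

**Theorem 6.2.** *Let a stationary process take values in a set of $K$ real numbers, and let $0\le d<D\le\infty$. If $L_d^*(p)=L_D^*(p)$ for more than $n(K)+1$ exponents, then $\mu_d\sim\mu_D$ almost surely and the equality holds for all $p\ge1$. In particular, each $O_j$ is empty or omits at most $n(K)+1$ points of $[1,\infty)$.*

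*Conversely, if each of $V_1,V_2,\dots$ is empty or omits at most $n$ points, then $O_j=V_j$ for all $j$ for some stationary 1-dependent process with $2n+6$ values.*

**Proof:** Select $n(K)+1$ of the given exponents that exceed 1. By Lemma 2.1(b), almost surely $\mu_d$ and $\mu_D$ have the same centres at all of them. Theorem 4.1 gives $\mu_d\sim\mu_D$. Equality of the losses follows for every $p>1$ by Lemma 2.1(b), and for $p=1$ by continuity.

For the converse, let $\lambda$ be uniform on
$$\{\pm2^{-i}:0\le i\le n\}\cup S,\qquad S=\{\pm2,\pm3\}.$$
Put $u(\pm2)=\pm1$ and $v(\pm3)=\pm1$, with both functions zero elsewhere. If $V_j$ is empty, take $\sigma_j=0$. Otherwise define
$$\pi_j(z)=\prod_{p\in[1,\infty)\setminus V_j}(z-2^{1-p})=\sum_{i=0}^na_{ij}z^i,\qquad\sigma_j=\epsilon_j\sum_{i=0}^na_{ij}(\delta_{2^{-i}}-\delta_{-2^{-i}}),$$
with $\epsilon_j>0$ so small that $|\sigma_j|\le\lambda$. Then $F_\lambda(0,q)=0$ and $F_{\sigma_j}(0,q)=2\epsilon_j\pi_j(2^{-q})$. Apply Lemma 5.1 with $y=0$. $\square$

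**Corollary 6.2.** *A function $[1,\infty)\to\{0,1,\dots,\infty\}$ is the memory size of a finite-valued stationary process if and only if it equals its supremum outside a finite set. For a process with $K$ values, this set has at most $n(K)+1$ points, and the supremum is*
$$d_{\max}=\min\{0\le d\le\infty:\mu_d\sim\mu_\infty\text{ almost surely}\}.$$
*If the sums $x_i+x_j$, $i\le j$, of the values are distinct, then $d_{\max}$ is the Markov order of the process, finite or infinite.*

**Proof:** By Lemma 2.1, $d^*\le d_{\max}$ everywhere. For each $d<d_{\max}$, Theorem 6.2 shows that $\{p:d^*(p)\le d\}$ has at most $n(K)+1$ points. These sets increase with $d$, so their union obeys the same bound. Conversely, a function $D$ of the stated form is realized by taking $V_j=\{D\ge j\}$ in Theorem 6.2. If the sums are distinct, at most one law on the alphabet is symmetric about any given point, so $\sim$ is equality. $\square$

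*Remark 2.* The condition on sums holds for almost every alphabet, and it is necessary. If it fails, the alphabet contains points $c\pm a$ and $c\pm b$ with $0\le a<b$. Let $R_t$ be a non-Markov stationary process in $\{a,b\}$, and let $\varepsilon_t$ be i.i.d. fair signs independent of it. Then $c+\varepsilon_tR_t$ is not Markov of any order, yet $d^*\equiv0$.

*Remark 3.* Although our bound $n(K)$ is not explicit, $2K-3$ generic exponents suffice. More precisely, fix an alphabet of size $K\ge2$. For almost every $(p_1,\dots,p_{2K-3})$, the identity $\max_id^*(p_i)=d_{\max}$ holds for all stationary processes on that alphabet simultaneously.

This follows by a dimension count in the manner of Sontag (2002). For $\mu\not\sim\nu$, the exponents at which (3) is solvable form a finite set that depends only on the plane spanned by $\mu$ and $\nu$. The planes in $\mathbb R^K$ form a semialgebraic family of dimension $2K-4$. The tuples that fail to separate some such pair are thus a projection of a definable set with finite fibres over this family. They have dimension at most $2K-4$ (van den Dries, 1998, Chapter 4), and so form a null set.

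*Remark 4.* We relate these results to Meir (2000). The processes of Theorem 6.1(b) satisfy his boundedness and mixing assumptions. His guarantees concern one fixed exponent, and Theorem 6.1 shows that under those assumptions a memory size cannot be transferred to another. Indeed, let $C\subset[1,P]$ be closed and $p\in[1,P]\setminus C$. A window can be optimal for every exponent in $C$ while no finite window is optimal at $p$.

Corollary 6.2 limits the finite-memory hypothesis in another way. A $\beta$-mixing finite-state Markov chain of finite order mixes geometrically. Hence, on an alphabet with distinct sums, a $\beta$-mixing process that does not mix geometrically has infinite memory for all but at most $n(K)+1$ exponents.

## 7. Concluding remarks

For real-valued time series, the memory size belongs to the pair formed by the process and the loss. Even under 1-dependence it can be any lower semicontinuous function of the exponent. For finite-valued series it belongs to the process, up to a bounded number of exceptional exponents.

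Three questions remain. First, for bounded processes we have classified $d^*$ on every interval $[1,P]$, but not on the whole half-line. Our passage to $P=\infty$ sends mass to infinity, and we do not know whether a compactly supported asymmetric law is determined, among such laws, by all of its centres. Second, the least possible $n(K)$ grows at least linearly by Theorem 6.2, but we have no polynomial upper bound. Third, our results decide whether a lag helps and do not measure by how much. Bounds on the gains $L_{j-1}^*(p)-L_j^*(p)$ would determine the sample sizes at which a selection procedure can detect the dependence on $p$.

## Appendix

**Proof of Lemma 3.1:** Let $w\ne0$ be a real continuous linear functional on $C^r[0,Q]$. Regard it as a nonzero distribution on $\mathbb R$ supported in $[0,Q]$, and let $b=\max\operatorname{supp}w$. For $|x|>m(Q)+3$ define the continuous function
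$$w^\sharp(x)=\big\langle w,\ q\mapsto k_q(x-m(q))\big\rangle.$$
Then $\langle w,T\psi\rangle=\int w^\sharp\psi$ for $\psi\in\mathcal P_Q$. We claim that, for any real $a$,
$$w^\sharp(x)\le C|x|^a\ \text{ for all large }|x|\quad\Longrightarrow\quad b\le a.\tag{7}$$

Put $U(s)=\langle w,q\mapsto e^{sq}\rangle$. For large positive $x$,
$$k_q(\pm x-m(q))=\pm x^q\pm x^q\big[(1\mp m(q)/x)^q-1\big].$$
On $[0,b+\frac14]\cap[0,Q]$, the last term has $C^r$ norm $O(x^{b-3/4}\log^rx)$. Hence
$$w^\sharp(\pm x)=\pm U(\log x)+O(x^{b-1/2}).$$
Using the hypothesis of (7) with both signs, we obtain $|U(s)|\le C'e^{a's}$ for real $s\ge0$, where $a'=\max(a,b-\frac12)$.

The function $U$ is entire of exponential type, and is $O((1+|s|)^r)$ on the imaginary axis. By the Phragmén–Lindelöf principle in the two right quadrants, $U(s)e^{-a's}(1+s)^{-r}$ is bounded on $\operatorname{Re}s\ge0$. Let $\phi$ be a test function supported in $(a'+\delta,\infty)$ for some $\delta>0$, with Laplace transform $\Phi(s)=\int e^{-sq}\phi(q)\,dq$. For every $c>0$,
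$$\langle w,\phi\rangle=\frac1{2\pi i}\int_{\operatorname{Re}s=c}U(s)\Phi(s)\,ds=O(e^{-\delta c}),$$
since $|\Phi(s)|\le C''(1+|s|)^{-r-2}e^{-(a'+\delta)c}$. Letting $c\to\infty$ gives $b\le a'$, and so $b\le a$. This proves (7).

If the convex cone $T\mathcal P_Q$ were not dense, the Hahn–Banach theorem would give $w\ne0$ with $w^\sharp\le0$. Then (7) with $a=-1$ would contradict $b\ge0$.

If the second assertion failed, there would be a $w$ with
$$\langle w,g\rangle>\sup\Big\{\int w^\sharp\psi:\ \psi\in\mathcal P_Q,\ \|\psi\|_{(n-1)}\le\epsilon\Big\}\ge0.$$
Letting $\psi$ approach point masses gives $w^\sharp(x)\le C(1+|x|)^{n-1}$. By (7), $w$ is supported in $[0,n-1]$. Since $g$ vanishes on $[0,n]$, we get $\langle w,g\rangle=0$, a contradiction. $\square$

**Proof of Lemma 3.2:** We use the following parametrix theorem (Hörmander, 1967; Shubin, 2001, Theorem 5.1 and Section 7). Let $\Omega$ be an open interval and $s(y,\xi)$ a smooth function on $\Omega\times\mathbb R$. Suppose that for $|\xi|\ge1$, locally uniformly in $y$,
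$$c|\xi|^{-N}\le|s|\le C,\qquad|\partial_\xi^i\partial_y^js|\le C_{ij}\,|s|\,|\xi|^{-i+j/2}\quad(i,j\ge0).\tag{8}$$
Then there is a properly supported pseudodifferential operator $G$ on $\Omega$ such that $s(y,D)G-\mathrm{Id}$ has a smooth kernel. It maps functions supported in a fixed compact subset of $\Omega$ to functions supported in another. On such functions it is bounded from the Sobolev space $H^{t+N}$ to $H^t$, for every $t$.

Let $J=[0,m(Q)]$ and $\Omega=(-1,m(Q)+1)$. Identify functions on $[0,Q]$ with functions on $J$ through $y=m(q)$. Extend the inverse of $m$ from $J$ to a smooth function $a:\mathbb R\to(-\frac12,Q+1)$. For $a>-1$, the Fourier transform of the tempered distribution $k_a$ is given on $\xi\ne0$ by
$$\int k_a(t)e^{it\xi}\,dt=2i\,\Gamma(a+1)\cos(\pi a/2)\operatorname{sgn}(\xi)|\xi|^{-1-a}.$$
Choose a smooth even $\chi$ that vanishes near $0$ and equals 1 for $|\xi|\ge1$. Put
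$$\gamma(y)=2\Gamma(a(y)+1)\cos\frac{\pi a(y)}2,\qquad s(y,\xi)=i\chi(\xi)\operatorname{sgn}(\xi)|\xi|^{-1-a(y)}.$$
Splitting $\hat\sigma=\chi\hat\sigma+(1-\chi)\hat\sigma$ in (2) gives, on $J$,
$$T\sigma=\gamma\,s(y,D)\sigma+R_0\sigma.$$
Here $R_0$ has the smooth kernel $\int k_{a(y)}(t)\eta(y+t-x)\,dt$, where $\eta$ is the Schwartz function with $\hat\eta=1-\chi$.

Each derivative of $s$ in $y$ costs only a factor $O(1+\log|\xi|)$, so (8) holds with $N=Q+2$. Consequently
$$TGh=\gamma h+Rh\quad\text{on }J,\tag{9}$$
where $R$ has a smooth kernel. Since $r-1=N+1$, the operator $G$ maps $C^{r-1}$ functions with a fixed compact support boundedly into $H^1$, and hence into the bounded continuous functions. By mollification, (9) holds for all such $h$. As $T$ and $\gamma$ are real, we may replace $Gh$ and $Rh$ by their real parts.

The zeros of $\gamma$ in $J$ correspond to the even integers $p$. They are finite in number, and simple because $a'>0$ on $J$. Let $\Pi f$ be the Lagrange polynomial interpolating $f$ at these zeros. Then $f\mapsto(f-\Pi f)/\gamma$ is bounded from $C^r(J)$ to $C^{r-1}(J)$ and preserves smoothness.

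By Seeley (1964) and a cutoff, there is a linear extension operator from $J$ that is bounded in every $C^j$ norm, and whose values are supported in a fixed compact subset of $\Omega$. Let $Zf$ be the resulting extension of $(f-\Pi f)/\gamma$. By (9),
$$TGZ=\mathrm{Id}+M,\qquad M=RZ-\Pi.$$
The operator $M$ maps $C^r(J)$ continuously into $C^\infty(J)$, so it is compact on $C^r(J)$. The range of $\mathrm{Id}+M$ is therefore closed and has finite codimension. By Lemma 3.1, we can choose $\psi_1,\dots,\psi_l\in\mathcal P_Q$ whose images under $T$ span a complement of this range.

By the open mapping theorem, every $g\in C^r(J)$ can be written as
$$g=(\mathrm{Id}+M)f+\sum_ic_iT\psi_i,\qquad\|f\|_{C^r}+\sum_i|c_i|\le C\|g\|_{C^r}.$$
If $g$ is smooth, then so is $f=g-Mf-\sum_ic_iT\psi_i$. The function $\sigma=GZf+\sum_ic_i\psi_i$ is then smooth, solves $T\sigma=g$, and satisfies the required bound. Its support lies in a compact set that is independent of $g$ and disjoint from $I$. $\square$
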